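\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bt}{\boldsymbol{\tau}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\kb}[1]{|#1\rangle\langle #1|}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\begin{document}

\title{The Fastest Mixing Dissipators with a Fixed Number of Jump Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how quickly a Lindblad equation with $m$ jump operators can erase its initial state. For purely dissipative generators on at least $N$ levels, with $m$ fixed, $\|\sum_a L_a^\dagger L_a\|\le 1$ and no locality constraint, we prove that the shortest trace-norm mixing time is $(1+o(1))\log N/C(m^2)$. Here $C$ is a capacity per unit time, given by a variational formula. We find $0.306<C(1)<0.57$. Thus a single jump operator and no Hamiltonian suffice for logarithmic mixing, and our examples also have a spectral gap independent of $N$, unlike the random simple dissipators studied by Can. For $m\ge2$ we find $C(m^2)=4\log m+O(m^{-8})$. If the steady state must be bounded by a constant times the maximally mixed state, the optimal rate drops to $C(m)$, which for $m\ge 2$ is about half as large. If a Hamiltonian of norm at most $h$ is allowed and the steady state is unrestricted, the optimal rate is $2\log[m^2(1+h)]$ up to a universal additive constant.
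\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An open system relaxes because information about its initial state escapes into the environment. If there are only a few dissipation channels, each of bounded strength, this information can only escape at a bounded rate. The number of channels should therefore set a limit on the speed of equilibration that no choice of microscopic details can overcome.

Can \cite{Can} examined the role of this number for typical dynamics, by computing the large $N$ dissipative form factor $F(t)=N^{-2}\langle\tr e^{t\mathcal L}\rangle$ of random Lindblad generators. With one jump operator and no Hamiltonian, $F(t)$ decays as a power law, whether the operator is Ginibre, normal or Hermitian. With $m\ge2$ Ginibre jump operators of variance $v/N$, it decays at the exponential rate $2v(1-\sqrt m)^2$. A random Hamiltonian also produces exponential decay. This suggests a picture in which one jump operator mixes slowly, and rapid mixing requires several operators.

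Here we determine how far these results can be improved by choosing the jump operators as well as possible. We prove a lower bound on the mixing time of every dissipator with $m$ jump operators, and construct dissipators which attain it to leading order. The answer is logarithmic in the dimension for every $m$, including $m=1$.

\smallskip
\paragraph*{Open quantum systems}
We use the conventions of Ref.~\cite{Can}. A generator \cite{Lindblad,GKS} on $\CC^N$ has the form $\mathcal L=-i[H,\cdot\,]+\mathcal D$, with the dissipator
\begin{align}
\mathcal D[\rho]=2\sum_{a=1}^m L_a\rho L_a^\dagger-M\rho-\rho M,\qquad M=\sum_{a=1}^m L_a^\dagger L_a .\label{diss}
\end{align}
The first term is the recycling term, and the dissipator is called simple if $m=1$. We call $\mathcal D$ \emph{normalized} if $\|M\|\le1$. This fixes the unit of time: jumps occur at rate at most $2$ in every state. The propagator is $K_t=e^{t\mathcal L}$, and $H=0$ unless stated otherwise. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert-Schmidt norms, and $S$ for the von Neumann entropy. Logarithms are natural.

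\subsection{Basic Definitions and Main Results}

\begin{defn}[Mixing Time and Spectral Gap]
Let
\begin{align}
\dist(t)=\max_{\rho,\rho'}\tfrac12\|K_t[\rho]-K_t[\rho']\|_1 ,
\end{align}
where the maximum is over density matrices. This function is non-increasing. For $0<\varepsilon<1$, the mixing time is $t_{\rm mix}(\varepsilon)=\inf\{t:\dist(t)\le\varepsilon\}$. The spectral gap is the minimum of $-{\rm Re}\,z$ over the nonzero eigenvalues $z$ of the generator.
\end{defn}

An eigenvector of $M$ with eigenvalue $x$ waits an exponential time of mean $1/(2x)$ before it jumps. Our results are expressed through the amplitude of this waiting time.

\begin{defn}[Waiting-Time Capacity]
For $x>0$ let $\phi_x(\tau)=\sqrt{2x}\,e^{-x\tau}$, a unit vector in $\mathcal W=L^2(0,\infty)$. For a probability measure $\mu$ with compact support in $(0,1]$, put
\begin{align}
\sigma_\mu=\int\kb{\phi_x}\,d\mu(x),\qquad w_\mu=\int\frac{d\mu(x)}{2x}.
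\end{align}
For $\nu\ge1$, the capacity is
\begin{align}
C(\nu)=\sup_\mu\frac{\log\nu+S(\sigma_\mu)}{w_\mu}.\label{cap}
\end{align}
\end{defn}

Our first result applies to every dissipator, random or not.

\begin{prop}[Lower Bound]\label{P1}
Fix $m\ge1$.

(a) If $C>C(m^2)$, then $\dist(C^{-1}\log N)\to1$ as $N\to\infty$, uniformly over normalized dissipators on $\CC^N$ with $m$ jump operators.

(b) If $C>C(m)$ and $A\ge1$ is fixed, the same holds uniformly over those which have a steady state $\rho_{ss}\le A\,\id/N$.
\end{prop}

The proof appears in Sec.~\ref{sec:lower}. In case (a) it shows more: most pairs of vectors from any orthonormal basis are still almost perfectly distinguishable at this time. Neither constant can be improved.

\begin{prop}[Optimal Dissipators]\label{P2}
Fix $m\ge1$.

(a) If $0<C<C(m^2)$, there is a sequence of normalized dissipators with $m$ jump operators, in dimensions $N_J=e^{cJ+O(1)}$ for some $c>0$, such that $\dist(C^{-1}\log N_J)\to0$ as $J\to\infty$. Each has a unique steady state, and their spectral gaps are bounded below by a positive constant depending only on $m$ and $C$.

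(b) If $0<C<C(m)$, there is such a sequence which also satisfies $\rho_{ss}\le A\,\id/N_J$, with $A$ depending only on $m$ and $C$.
\end{prop}

The construction is given in Sec.~\ref{sec:upper}. Let $t^*_m(N)$ be the infimum of $t_{\rm mix}(\varepsilon)$ over normalized dissipators with $m$ jump operators and at least $N$ levels. For fixed $m$ and $\varepsilon$, the two propositions give
\begin{align}
t^*_m(N)=\big(1+o(1)\big)\frac{\log N}{C(m^2)}.\label{main}
\end{align}
We do not have a closed form for the capacity, but it obeys the following bounds, proved in Appendix~\ref{app:cap}.

\begin{prop}[Size of the Capacity]\label{P3}
We have $0.306<C(1)<0.57$. For $\nu>1$,
\begin{align}
2\log\nu<C(\nu)\le2\log\nu-2\log(1-\nu^{-4}).
\end{align}
\end{prop}

For large $N$, the best simple dissipator therefore mixes in a time between $1.75\log N$ and $3.27\log N$. For two jump operators, $2.772<C(4)<2.781$, while $1.386<C(2)<1.516$. Since $C(m)<C(m^2)$ for all $m\ge2$, the fastest dissipators with multiple jump operators cannot have nearly uniform steady states.

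Finally, we allow a Hamiltonian. Here we determine the optimal rate only up to an additive constant.

\begin{prop}[Lindbladians with a Hamiltonian]\label{P4}
Fix $m\ge1$ and $h\ge0$. Consider generators with $\|H\|\le h$ and a normalized dissipator with $m$ jump operators. In this class, the conclusion of Prop.~\ref{P1}(a) holds for
\begin{align}
C>2\log[m^2(1+h)]+8,
\end{align}
and that of Prop.~\ref{P2}(a) holds for $0<C<2\log[m^2(1+h)]-4$, with constants that may also depend on $h$.
\end{prop}

A strong Hamiltonian is thus worth as much as multiplying the number of jump operators by a factor of order $\sqrt h$. The proof appears in Sec.~\ref{sec:ham}.

\subsection{Discussion and Background}

The two terms in the numerator of Eq.~(\ref{cap}) correspond to the two things the environment receives at a jump: its label and its time. Suppose first that $M=\id$. The times are then independent of the state, and the dynamics applies a channel with $m$ Kraus operators at rate $2$. A pure state has rank at most $m^k$ after $k$ jumps, so reaching the maximally mixed state takes a time of at least about $\log N/(2\log m)$. For $m=1$ it never happens.

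This counting bound can be beaten in two ways. If $M$ is not a scalar, the waiting times carry information. The states $\phi_x$ are not orthogonal, so the amount is measured by $S(\sigma_\mu)$. This is the only mechanism available to a simple dissipator. If $m\ge2$, each jump can also shrink the occupied part of the Hilbert space by a factor $m$, which doubles the value of the label. Equation~(\ref{main}) says that nothing else contributes at leading order.

Our results do not contradict those of Ref.~\cite{Can} for its particular ensembles. They show that the slow mixing found there is not forced by having one jump operator. Lemma~\ref{Lgap} below gives a gap whenever $L$ is well conditioned and its two polar factors have no approximate common symmetry. A Ginibre matrix fails the first condition, and a normal matrix fails the second.

We optimize the mixing time because the gap and the form factor are unreliable guides once the jump operators may be designed. The open shift $L=\sum_{j<N}|j\rangle\langle j+1|$ has gap $1$, yet needs $N-1$ jumps to bring $|N\rangle$ to the steady state (see Refs.~\cite{Mori,Haga} for this type of discrepancy). The cyclic shift has $F(t)\to e^{-2t}$, yet each of its eigenvectors is stationary.

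\smallskip
\paragraph*{Earlier work on mixing with few channels}
Random Lindbladians were studied in Refs.~\cite{Can,Denisov,COOG,SRP} and are reviewed in Ref.~\cite{SRD}. The contrast between one and several jump operators is also reported in Ref.~\cite{SRP}. In discrete time, random channels with few Kraus operators are known to be gapped \cite{Hastings,GJN,LY}. Kastoryano and Temme \cite{KT} bound the log-Sobolev constant of a reversible unital channel in terms of its Kraus rank and dimension. These discrete-time results concern the case $M=\id$. For classical walks, counting and entropy bounds are attained by Ramanujan graphs \cite{LP} and sparse random chains \cite{BCS}. Single jump operators have been used for ground state preparation \cite{DCL}, and time-optimal conversion between two given states under a norm constraint is treated in Ref.~\cite{PZ}. We know of no earlier determination of the optimal mixing time at fixed $m$.

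Several of our ingredients come from information theory. The doubling of $\log m$ is a dynamical counterpart of Winter's theorem that a qubit has quantum identification capacity $2$ \cite{Winter}, and of the duality between identification and forgetfulness of Hayden and Winter \cite{HW}. Those works concern a channel applied once to a chosen code space, whereas a time-independent generator must forget every state, including states prepared halfway through its own operation. Signalling by waiting times is studied classically in Ref.~\cite{AV}. Lemma~\ref{Lcode} is a form of the pure-state coding theorem \cite{HJSWW}. Lemma~\ref{Lunit} adapts the random uncertainty relations of Fawzi, Hayden and Sen \cite{FHS} to mixed inputs, and we iterate it in the manner of Lov\'asz and Simonovits \cite{LS}.

\section{Lower Bound for Dissipators}\label{sec:lower}

\subsection{Expansion in Jumps}

Let $P_x$ be the spectral projectors of $M$. The polar decomposition of the column $(L_a)_a$ gives $L_a=V_aM^{1/2}$ with $\sum_aV_a^\dagger V_a=\id$. The amplitude for waiting a time $\tau$ and then making the jump $a$ is
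\begin{align}
A_a(\tau)=\sqrt2\,L_ae^{-\tau M}=\sum_x\phi_x(\tau)V_aP_x,\qquad\phi_0=0.
\end{align}
Write $A_\ba(\bt)=A_{a_k}(\tau_k)\cdots A_{a_1}(\tau_1)$ and $|\bt|=\sum_i\tau_i$, with all $\tau_i>0$. The Dyson series in the recycling term is $K_t=\sum_{k\ge0}\mathcal N_k$, where
\begin{align}
\mathcal N_k[\rho]=\sum_\ba\int_{|\bt|\le t}e^{-(t-|\bt|)M}A_\ba(\bt)\,\rho\,A_\ba(\bt)^\dagger e^{-(t-|\bt|)M}\,d\bt .\label{dyson}
\end{align}
The term $k=0$ is the propagator of the non-crossing truncation of Ref.~\cite{Can}. The state just after the next jump, averaged over its time and label, is
\begin{align}
\Phi[\rho]=\sum_a\int_0^\infty A_a(\tau)\rho A_a(\tau)^\dagger d\tau=\sum_aV_a\,\mathcal G[\rho]\,V_a^\dagger,\qquad
\mathcal G[\rho]=\sum_{x,y}\langle\phi_y|\phi_x\rangle P_x\rho P_y .\label{phi}
\end{align}
Both maps are completely positive and do not increase the trace. Since $\mathcal G[\id]\le\id$ and $\|V_a\|\le1$, we have $\Phi^k[\id]\le m^k\id$. If $M$ is invertible, then $\mathcal G$ is a unital channel and $\Phi$ is a channel.

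\subsection{Two Lemmas}

The first lemma provides one reference state which compresses the waiting times of every normalized dissipator. It is proved in Appendix~\ref{app:ref}.

\begin{lemma}\label{Lref}
Let $\nu\ge1$ and $C_1>C(\nu)$. There are a density operator $\sigma$ on $\mathcal W$ with trivial kernel and a number $\theta\in(0,1]$ such that, with $s=\theta C_1$,
\begin{align}
\big\|\sigma^{-\theta/2}e^{-s\tau/2}\phi_x\big\|^2\le\nu^{-\theta}\qquad\text{for all }x\in[0,1].
\end{align}
\end{lemma}

The second converts a bound on the rank of the output into distinguishability. It makes no assumption about the steady state. We write $\psi$ for both a unit vector and its projector.

\begin{lemma}\label{Ldist}
Let $\mathcal M_0,\dots,\mathcal M_{\ell-1}$ be completely positive, trace non-increasing maps with $\|K_t[\rho]-\sum_k\mathcal M_k[\rho]\|_1\le\epsilon_0$ for all states $\rho$. Suppose that there are numbers $r_k,y_k$ with $r_ky_k\le\epsilon_2N$ such that

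(i) for every $\psi$ there is a projector $\Pi_{k,\psi}$ of rank at most $r_k$ with $\tr(\id-\Pi_{k,\psi})\mathcal M_k[\psi]\le\epsilon_1$;

(ii) $\mathcal M_k[\id]\le y_k\id$.

\noindent Then $\dist(t)\ge1-2\epsilon_0-\ell^2(\sqrt{\epsilon_1}+\sqrt{\epsilon_2})$.
\end{lemma}

\begin{proof}
Draw $\psi,\psi'$ independently and uniformly from an orthonormal basis. Put $X_k=\mathcal M_k[\psi]$, $Y_l=\mathcal M_l[\psi']$ and $f(X,Y)=\|X^{1/2}Y^{1/2}\|_1$.

Fix $k,l$. Since $(r_ky_l)(r_ly_k)\le(\epsilon_2N)^2$ and $f$ is symmetric, we may assume $r_ky_l\le\epsilon_2N$. Inserting $\id=(\id-\Pi_{k,\psi})+\Pi_{k,\psi}$ and using H\"older's inequality gives
\begin{align}
f(X_k,Y_l)\le\sqrt{\epsilon_1}+\sqrt{\tr\Pi_{k,\psi}Y_l}.
\end{align}
The average of the last trace over $\psi'$ is at most $r_ky_l/N$. Hence $\langle f(X_k,Y_l)\rangle\le\sqrt{\epsilon_1}+\sqrt{\epsilon_2}$.

Now let $X=\sum_kX_k$ and $Y=\sum_lY_l$. By polar decomposition of the rows $(X_k^{1/2})_k$ and $(Y_l^{1/2})_l$, the block matrix $(X_k^{1/2}Y_l^{1/2})_{k,l}$ has trace norm $f(X,Y)$. Thus $f(X,Y)\le\sum_{k,l}f(X_k,Y_l)$. The Powers-St{\o}rmer inequality \cite{PS} gives
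\begin{align}
\|X-Y\|_1\ge\|X^{1/2}-Y^{1/2}\|_2^2\ge2(1-\epsilon_0)-2f(X,Y).
\end{align}
Replacing $X,Y$ by $K_t[\psi],K_t[\psi']$ costs at most $2\epsilon_0$. Averaging proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{P1}}\label{sec:proof1}

Set $\nu=m^2$ in case (a) and $\nu=m$ in case (b). Choose $C(\nu)<C_1<C_2<C$ and take $\sigma,\theta,s$ from Lemma~\ref{Lref}. Let $t=C^{-1}\log N$ and $\ell=\lceil t^2\rceil$.

\smallskip
\paragraph*{Truncation}
For $0\le u\le t$ define
\begin{align}
T(u)=e^{-u}\sum_{j<\ell}\frac{u^j}{j!}(\id-M)^j.
\end{align}
Then $0\le T(u)\le\id$ and $\|e^{-uM}-T(u)\|\le\sum_{j\ge\ell}t^j/j!$. Let $\mathcal M_k$ be the map (\ref{dyson}) with $T(t-|\bt|)$ in place of both outer exponentials. It does not increase the trace, because $\Phi^k$ does not. Since $\sum_aA_a^\dagger A_a\le2\,\id$, we have $\tr\mathcal N_k[\rho]\le(2t)^k/k!$. Therefore
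\begin{align}
\Big\|K_t[\rho]-\sum_{k<\ell}\mathcal M_k[\rho]\Big\|_1\le\epsilon_0:=(2\ell+1)\sum_{j\ge\ell}\frac{(2t)^j}{j!}\to0 .
\end{align}

\paragraph*{Rank of the output}
For a unit vector $\psi$, regard
\begin{align}
\Psi(\bt,\ba)=e^{-s|\bt|/2}A_\ba(\bt)\psi
\end{align}
as a vector in $\mathcal W^{\otimes k}\otimes(\CC^m)^{\otimes k}\otimes\CC^N$. Put $u_x=\sigma^{-\theta/2}e^{-s\tau/2}\phi_x$. The vector $(\sigma^{\otimes k})^{-\theta/2}\Psi$ is obtained from $\psi$ by $k$ applications of the operator $O=\sum_{x,a}u_x\otimes|a\rangle\otimes V_aP_x$. Since $O^\dagger O=\sum_x\|u_x\|^2P_x$, Lemma~\ref{Lref} gives
\begin{align}
\|(\sigma^{\otimes k})^{-\theta/2}\Psi\|^2\le\nu^{-k\theta}.
\end{align}
Let $Q$ project onto the eigenvectors of $\sigma^{\otimes k}$ with eigenvalue at least $\nu^ke^{-C_2t}$. Then
\begin{align}
\operatorname{rank}Q\le\nu^{-k}e^{C_2t},\qquad\|(\id-Q)\Psi\|^2\le e^{-\theta C_2t}.
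\end{align}
Let $B$ multiply by $e^{s|\bt|/2}T(t-|\bt|)$ on $\{|\bt|\le t\}$ and by zero elsewhere. Then $B\Psi$ is a purification of $\mathcal M_k[\psi]$, and $\|B\|^2\le e^{\theta C_1t}$.

Consider the cut between $\CC^N$ and the other factors. Across it, $Q\Psi$ has Schmidt rank at most $m^k\operatorname{rank}Q$, and $B$ is a sum of $\ell$ product operators. Let $\Pi_{k,\psi}$ project onto the support of the marginal of $BQ\Psi$ on $\CC^N$. Since $\|(\id-\Pi_{k,\psi})B\Psi\|\le\|B(\id-Q)\Psi\|$, condition (i) of Lemma~\ref{Ldist} holds with
\begin{align}
r_k=\ell\,(m/\nu)^ke^{C_2t},\qquad\epsilon_1=e^{-\theta(C_2-C_1)t}.
\end{align}

\paragraph*{Case (a)}
For $Y\ge0$ the map $X\mapsto XYX^\dagger$ is operator convex. The coefficients $e^{-u}u^j/j!$ are nonnegative with sum at most one, so $T(u)YT(u)\le\sum_{j<\ell}(\id-M)^jY(\id-M)^j$. It follows that
\begin{align}
\mathcal M_k[\id]\le\sum_{j<\ell}(\id-M)^j\Phi^k[\id](\id-M)^j\le\ell m^k\id .
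\end{align}
With $y_k=\ell m^k$ and $\nu=m^2$, the powers of $m$ cancel in $r_ky_k$. Lemma~\ref{Ldist} applies with $\epsilon_2=\ell^2e^{-(C-C_2)t}$, and gives $\dist(t)\to1$.

\smallskip
\paragraph*{Case (b)}
Fix $\psi$, and let $\Pi$ project onto the sum of the ranges of the $\Pi_{k,\psi}$, $k<\ell$. As $\nu=m$, its rank is at most $\ell^2e^{C_2t}$. Thus $\tr\Pi\rho_{ss}\le A\ell^2e^{-(C-C_2)t}\to0$, while $\tr\Pi K_t[\psi]\ge1-\epsilon_0-\ell\epsilon_1\to1$.

None of the error terms depends on the dissipator, so the proposition is proved. \qed

\section{Dissipators which Attain the Bound}\label{sec:upper}

In this section we prove Prop.~\ref{P2}. The Hilbert space will be a direct sum of sites, and each jump will move the state to the next site. A fixed sequence of sites scrambles a data register and then reveals part of it to the environment. For $m\ge2$ it can also discard part of the register.

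\subsection{Ingredients}

The first lemma lets us dephase a register using waiting times alone. For a word $c=(x_1,\dots,x_n)$ write $\phi_c=\phi_{x_1}\otimes\cdots\otimes\phi_{x_n}$.

\begin{lemma}\label{Lcode}
Let $0<R<S(\sigma_\mu)$, $w'>w_\mu$ and $0<\eta<1$. For all large $n$ there are $\lceil e^{nR}\rceil$ words $c\in(\operatorname{supp}\mu)^n$, each with $\sum_i1/(2x_i)\le nw'$, and orthonormal vectors $\hat\phi_c$, such that $\|\phi_c-\hat\phi_c\|\le\eta$.
\end{lemma}

We call such a set of words a code. The isometries $|c\rangle\mapsto|c\rangle\otimes\phi_c$ and $|c\rangle\mapsto|c\rangle\otimes\hat\phi_c$ differ by at most $\eta$ in operator norm. Hence the channel
\begin{align}
|c\rangle\langle c'|\mapsto\langle\phi_{c'}|\phi_c\rangle\,|c\rangle\langle c'|\label{schur}
\end{align}
is within $2\eta$ of complete dephasing in the diamond norm.

The second lemma ensures that dephasing creates entropy for every input. We measure the concentration of a state by
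\begin{align}
\Lambda(\rho;r)=\max\{\tr E\rho:\ 0\le E\le\id,\ \tr E\le r\},\qquad r>0.
\end{align}
For integer $r$ this is the sum of the $r$ largest eigenvalues. It is convex in $\rho$, non-decreasing in $r$, and does not increase under unital channels.

\begin{lemma}\label{Lunit}
For $0<\eta<1$ put $\alpha=\eta^2/96$ and $d=\lceil192\,\eta^{-2}(1+2\log(5/\eta))\rceil$. Let $\CC^D=\CC^q\otimes\CC^p\otimes\CC^v$ with $D\ge2$. Let $\mathcal R$ dephase the first factor, and either dephase or trace out the second. Let $D'$ be its output dimension. Then there are unitaries $U_1,\dots,U_d$ on $\CC^D$ such that, for every state $\rho$,
\begin{align}
\frac1d\sum_{z=1}^d\Lambda\big(\mathcal R[U_z\rho U_z^\dagger];r\big)\le\eta\qquad\text{whenever }r\le\alpha\min\Big(D',\frac{qp}{\|\rho\|}\Big).
\end{align}
\end{lemma}

It is essential that $d$ does not depend on $q$, $p$ or $v$. Both lemmas are proved in Appendix~\ref{app:tools}.

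The third lemma is a criterion for a gap. For $m=1$ the steady state below is known \cite{BNT}, and the weighted norm in the proof is proportional to a $\chi^2$ norm of Ref.~\cite{TKRWV}.

\begin{lemma}\label{Lgap}
Suppose that $x_*\id\le M\le\id$ with $x_*>0$, that $\sum_aV_aV_a^\dagger=\id$, and that for some $g>0$ all traceless Hermitian $Y$ satisfy
\begin{align}
\sum_a\|[V_a,Y]\|_2^2+\tfrac14\|[M,Y]\|_2^2\ge g\|Y\|_2^2.\label{poinc}
\end{align}
Then $\rho_{ss}=M^{-1}/\tr M^{-1}$ is stationary, and every Hermitian $X$ obeys
\begin{align}
\|K_t[X]-(\tr X)\rho_{ss}\|_2\le x_*^{-1/2}e^{-gx_*t}\|X\|_2.\label{decay}
\end{align}
\end{lemma}

\begin{proof}
We have $\mathcal D[M^{-1}]=2\sum_aV_aV_a^\dagger-2\,\id=0$. On Hermitian matrices define $(X,X')=\tr(XM^{1/2}X'M^{1/2})$. Then $x_*\|X\|_2^2\le(X,X)\le\|X\|_2^2$ and $(M^{-1},X)=\tr X$. So $X\mapsto X-(\tr X)\rho_{ss}$ is an orthogonal projection, and it suffices to show that $-(X,\mathcal D[X])\ge gx_*(X,X)$ for traceless $X$.

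Put $Y=M^{1/2}XM^{1/2}$. In an eigenbasis of $M$,
\begin{align}
-(X,\mathcal D[X])&=\sum_{i,j}\frac{x_i+x_j}{\sqrt{x_ix_j}}|Y_{ij}|^2-2\sum_a\tr YV_aYV_a^\dagger\nonumber\\
&=\sum_{i,j}\frac{(\sqrt{x_i}-\sqrt{x_j})^2}{\sqrt{x_ix_j}}|Y_{ij}|^2+\sum_a\|[V_a,Y]\|_2^2 .
\end{align}
The last fraction is at least $(x_i-x_j)^2/4$. With $y=\tr Y/N$, Eq.~(\ref{poinc}) bounds the right side below by $g\|Y-y\id\|_2^2$. Finally, $Y-y\id=M^{1/2}X'M^{1/2}$ with $X'=X-yM^{-1}$. Hence $\|Y-y\id\|_2^2\ge x_*(X',X')\ge x_*(X,X)$, by orthogonality.
\end{proof}

To verify Eq.~(\ref{poinc}) we use Hastings' theorem \cite{Hastings}. For independent Haar unitaries $U,U'$, average the conjugations by $U,U^\dagger,U',U'^\dagger$. The norm of this map on traceless matrices tends to $\sqrt3/2$ in probability. When it is below $0.9$, we have $\|[U,Y]\|_2^2+\|[U',Y]\|_2^2\ge0.4\|Y\|_2^2$ for traceless $Y$. Taking real and imaginary parts of $U$ and $U'$ gives, in every large dimension, Hermitian contractions $Z_1,\dots,Z_4$ with
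\begin{align}
\sum_{i=1}^4\|[Z_i,Y]\|_2^2\ge\tfrac15\|Y\|_2^2\qquad\text{for all traceless }Y.\label{exp}
\end{align}

\subsection{The Construction}

\paragraph*{Parameters}
Again set $\nu=m^2$ in case (a) and $\nu=m$ in case (b). Choose $\mu$ for which the ratio in Eq.~(\ref{cap}) exceeds both $C$ and $2\log\nu$, as Prop.~\ref{P3} allows. Then $S(\sigma_\mu)>0$. Put $x_*=\frac14\min\operatorname{supp}\mu$. Choose $0<\chi<S(\sigma_\mu)+\log m$ and $W>w_\mu$ with
\begin{align}
\chi+\log(\nu/m)>CW.\label{par1}
\end{align}
Next choose $0<R<S(\sigma_\mu)$ and $0<\eta<1/4$ with $(1-4\eta)(R+\log m)-4\eta\log m>\chi$. Take $\alpha$ and $d$ from Lemma~\ref{Lunit}. By Lemma~\ref{Lcode}, fix a \emph{seed code} with $d$ words, of some length $n_0$.

For large $n$, the same lemma with $w'=(w_\mu+W)/2$ gives a \emph{data code} of length $n$ with $q=\lceil e^{nR}\rceil$ words. Put
\begin{align}
p=m^n,\qquad\kappa=e^{n\chi},\qquad G=\alpha qp/d,\qquad I=n+2n_0+5 .
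\end{align}
Fix $n$ so large that
\begin{align}
(1-4\eta)\log G-4\eta\log\frac{p}{4\eta}&>\log\kappa,\label{par2}\\
nw'+\frac{2n_0+5}{2x_*}&<nW-1.\label{par3}
\end{align}
All these quantities now stay fixed, and implied constants may depend on them. The only growing parameter is an integer $J$, which we take large. Let $b$ be the smallest multiple of $qp$ with $\alpha b\ge\kappa^J$.

\smallskip
\paragraph*{Sites and jumps}
There are layers $j=0,\dots,J$ if $\nu>m$, and only layer $0$ if $\nu=m$. Each layer consists of $I$ sites. The Hilbert space of a site is the product of a seed register $\CC^d$ and a data register. At the first site of layer $j$ the data register is
\begin{align}
\CC^{bp^j}=\CC^q\otimes(\CC^m)^{\otimes n}\otimes\CC^{bp^j/(qp)}.
\end{align}
Let $\mathcal R_j$ dephase $\CC^q$, and dephase $(\CC^m)^{\otimes n}$ if $j=0$ or trace it out if $j\ge1$. Its output dimension is at least $b$. Let $U_{j,z}$ be the unitaries which Lemma~\ref{Lunit} provides for $\mathcal R_j$.

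The operator $M$ is block diagonal in the sites, and each $V_a$ maps a site into the next one. Unless stated otherwise, $V_1$ acts as the identity on the registers and the other $V_a$ vanish. The sites of layer $j$ are, in order:
\begin{enumerate}
\item \emph{Four expander sites.} At the $i$th, $M=(3\,\id+Z_i)/4$. In layer $0$ the $Z_i$ act on $\CC^d\otimes\CC^b$ and satisfy Eq.~(\ref{exp}). In other layers $Z_i=0$.
\item \emph{Two runs of $n_0$ seed sites.} At the $i$th site of a run, $M$ acts on the seed basis state $|z\rangle$ as the $i$th letter of the $z$th seed word. At the last site of the first run, $V_1$ applies the Fourier transform to the seed. At the last site of the second, $V_1$ applies $\sum_z\kb z\otimes U_{j,z}$.
\item \emph{$n$ data sites.} At the $i$th, $M$ acts on the basis state $|c\rangle$ of $\CC^q$ as the $i$th letter of the data word $c$. For $a=1,\dots,m$, the operator $V_a$ acts on the $i$th of the original $n$ factors $\CC^m$. It acts as $\kb a$ if $j=0$, and as $\langle a|$ if $j\ge1$, in which case that factor is absent from later sites.
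\item \emph{One marker site.} Here $M=x_*\id$. The jump leads to the first site of layer $\max(j-1,0)$, and is the identity on the registers. It is assigned to $V_1$ if $j=0$, and to $V_2$ if $j\ge1$.
\end{enumerate}
Only the first site of layer $0$ can have two predecessors, and they use different labels. Hence $\sum_aV_a^\dagger V_a=\id$, and $L_a=V_aM^{1/2}$ defines a normalized dissipator with the given $M$. Away from the marker sites, $M\ge2x_*$. The top layer holds a fixed fraction of the dimension $N=N_J$, so
\begin{align}
\log N=nJ\big(\chi+\log(\nu/m)\big)+O(1).\label{dim}
\end{align}

\subsection{Spectral Gap}

Layer $0$ is invariant under $M$ and the $V_a$. In this paragraph and the next we restrict all operators to it. There $\sum_aV_aV_a^\dagger=\id$, and $\Omega=\sum_aV_a$ is unitary. We verify Eq.~(\ref{poinc}) with $g$ independent of $J$. Let $Y$ be traceless and Hermitian, and denote the left side of Eq.~(\ref{poinc}) by $\epsilon^2$. Call an operator $X$ \emph{controlled} if $\|X\|=O(1)$ and $\|[X,Y]\|_2=O(\epsilon)$, uniformly in $J$ and $Y$. This property passes to adjoints and to sums and products of a bounded number of terms. Both $M$ and $\Omega$ are controlled.

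The projector $P_*$ onto the marker site is a spectral projector of $M$, separated from the rest of the spectrum by at least $x_*$. Thus $\|[P_*,Y]\|_2\le\|[M,Y]\|_2/x_*$, and the operators $F_i=\Omega^iP_*$, $0\le i<I$, are controlled. They map the marker site isometrically onto the $I$ sites, so $\sum_iF_iF_i^\dagger=\id$. With $Y_*=P_*YP_*$ we get
\begin{align}
\Big\|Y-\sum_iF_iY_*F_i^\dagger\Big\|_2=\Big\|\sum_i[Y,F_i]F_i^\dagger\Big\|_2=O(\epsilon).
\end{align}
For $i=1,\dots,4$, the controlled operator $F_i^\dagger MF_i$ is $(3\,\id+Z_i)/4$ acting on the marker site. Hence $\|[Z_i,Y_*]\|_2=O(\epsilon)$, and Eq.~(\ref{exp}) gives $\|Y_*-yP_*\|_2=O(\epsilon)$ for a scalar $y$. Therefore $\|Y\|_2\le\|Y-y\id\|_2=O(\epsilon)$, as required.

Lemma~\ref{Lgap} now applies on layer $0$. In case (b) this is the whole space, and $\rho_{ss}\le\id/(x_*N)$.

If there are further layers, give each site a height equal to the number of jumps needed to reach layer $0$. Decompose a matrix into blocks indexed by pairs of sites. The recycling term lowers the total height of a block unless it is zero, and the other terms preserve the block. So $\mathcal D$ is block triangular. Its remaining eigenvalues have the form $-(x+y)\le-2x_*$, with $x,y$ eigenvalues of $M$. In all cases the steady state is unique and the gap is at least $x_*\min(g,2)$.

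\subsection{Growth of Entropy}

The map $\Phi$ sends a state on one site to a state on the next. Let $\mathcal S_j$ be the channel on the registers given by the $I$ jumps through layer $j$. We call this a \emph{pass}.

By Eq.~(\ref{phi}), the expander sites apply a unital channel $\mathcal U$. Each seed run applies the channel (\ref{schur}) to the seed. The data sites apply it to $\CC^q$, while dephasing or discarding $(\CC^m)^{\otimes n}$. Exact dephasing in two Fourier conjugate bases replaces the seed by $\id/d$. Hence $\mathcal S_j$ is within $6\eta$, in the diamond norm, of
\begin{align}
X\mapsto\frac1d\sum_z\kb z\otimes\mathcal R_j[U_{j,z}\,\rho\,U_{j,z}^\dagger],\qquad\rho=\tr_{\rm seed}\mathcal U[X].\label{ideal}
\end{align}
Moreover $\mathcal S_j[\id]\le p\,\id$, since $\mathcal S_j$ is composed of unital channels and at most $n$ partial traces over $\CC^m$.

We claim that every state $X$ satisfies
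\begin{align}
\Lambda(\mathcal S_j[X];r)\le(1-4\eta)\,\Lambda\Big(X;\frac rG\Big)+4\eta\,\Lambda\Big(X;\frac{pr}{4\eta}\Big)\qquad\text{for }0<r\le\alpha b.\label{rec}
\end{align}
Take $0\le E\le\id$ with $\tr E\le r$, and put $E'=\mathcal S_j^\dagger[E]$. Then $0\le E'\le\id$ and $\tr E'\le pr$. Let $P$ project onto the eigenvectors of $E'$ with eigenvalue greater than $4\eta$, and let $u$ be its rank.

Suppose that $u\ge r/G$. For the input $P/u$, the state $\rho$ in Eq.~(\ref{ideal}) has $\|\rho\|\le d/u$, so $r\le\alpha qp/\|\rho\|$. Each diagonal seed block of $E$ lies between $0$ and $\id$ and has trace at most $r$. Lemma~\ref{Lunit} then gives $\tr E\,\mathcal S_j[P/u]\le\eta+3\eta$, which contradicts the definition of $P$. Thus $u<r/G$. Equation~(\ref{rec}) follows from the operator inequality
\begin{align}
E'\le(1-4\eta)P+4\eta\min\big(\id,E'/4\eta\big).
\end{align}

By Eq.~(\ref{par2}) and differentiation at $\vartheta=0$, there is $\vartheta\in(0,1]$ with
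\begin{align}
(1-4\eta)G^{-\vartheta}+4\eta\,(p/4\eta)^\vartheta\le\kappa^{-\vartheta}.
\end{align}
After $i\le J$ passes, any input therefore satisfies $\Lambda(\,\cdot\,;r)\le(r/\kappa^i)^\vartheta$ for all $r>0$. For $i=0$ this holds because $\Lambda\le\min(r,1)$. The induction step is Eq.~(\ref{rec}) for $r\le\kappa^i\le\alpha b$, and is trivial for larger $r$.

Let $k=(J+1)I$. Starting on any one site, the first $k$ jumps finish the current layer, make $J$ full passes, and end with fewer than $I$ jumps inside layer $0$. These last jumps are unital channels on the registers, so they preserve the bound. There are at most $k$ sites, so a general state $\rho$ is at most $k$ times its block diagonal part. Consequently, for every $\rho$, the state $\Phi^k[\rho]$ is supported on layer $0$ and
\begin{align}
\Lambda(\Phi^k[\rho];r)\le k\,(r/\kappa^J)^\vartheta.\label{flat}
\end{align}

\subsection{Mixing in Continuous Time}

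We first bound the time of the $k$th jump. For $0<s<2x_*$, let $\Phi_s$ be the map (\ref{phi}) with an extra weight $e^{s\tau}$ in the integral. A jump from an eigenvalue $x$ multiplies the trace by
\begin{align}
\frac{2x}{2x-s}\le\exp\Big(\frac{s}{2x}\cdot\frac1{1-s/2x_*}\Big).
\end{align}
The word $c$ is conserved along the data sites, so their joint factor is at most the largest product of these numbers over a data word. At the other sites we use $x\ge x_*$. By Eq.~(\ref{par3}), for a small fixed $s$ each pass multiplies the trace by at most $e^{s(nW-1)}$. Thus $\tr\Phi_s^k[\rho]=O(k)\,e^{sJ(nW-1)}$. By Markov's inequality, the $k$th jump occurs after the time $t_0=JnW$ with probability $O(ke^{-sJ})=o(1)$. All estimates here are uniform in $\rho$.

Let $t=C^{-1}\log N$. By Eqs.~(\ref{par1}) and (\ref{dim}), $t-t_0$ grows linearly in $J$. The state at the $k$th jump is correlated with the time of that jump, so we condition on this time. Divide $[0,t_0]$ into $J^2$ equal intervals, with right endpoints $t_i$. Let $\rho_i$ be the part of $\Phi^k[\rho]$ for which $|\bt|$ lies in the $i$th interval. Then $\sum_i\rho_i\le\Phi^k[\rho]$ and $\sum_i\tr\rho_i=1-o(1)$.

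Split the Dyson series at the $k$th jump. The terms with no $k$th jump before $t_0$ are positive and have total trace $o(1)$. In the others, round the time of that jump to $t_i$. Since $\|\mathcal D[X]\|_1\le4\|X\|_1$, this gives
\begin{align}
\Big\|K_t[\rho]-\sum_iK_{t-t_i}[\rho_i]\Big\|_1\le o(1)+4t_0/J^2=o(1).\label{bins}
\end{align}

Put $r=\lfloor\kappa^JJ^{-2/\vartheta}\rfloor$. Within layer $0$, let $Q$ project onto the orthogonal complement of the $r$ leading eigenvectors of $\Phi^k[\rho]$. Then $Q\Phi^k[\rho]Q\le\id/r$, and Eq.~(\ref{flat}) gives $\tr(\id-Q)\Phi^k[\rho]\le k/J^2$. The matrices $X_i=Q\rho_iQ$ therefore satisfy $\|X_i\|_2\le r^{-1/2}$. By the H\"older and Cauchy-Schwarz inequalities,
\begin{align}
\sum_i\|\rho_i-X_i\|_1\le2\sum_i\sqrt{\tr\rho_i\;\tr(\id-Q)\rho_i}\le2\sqrt k/J=o(1).\label{gentle}
\end{align}
Layer $0$ has dimension $Idb=O(\kappa^J)$. Converting Eq.~(\ref{decay}) to the trace norm yields
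\begin{align}
\sum_i\|K_{t-t_i}[X_i]-(\tr X_i)\rho_{ss}\|_1\le J^2\sqrt{\frac{Idb}{x_*r}}\;e^{-gx_*(t-t_0)}=O(J^{2+1/\vartheta})\,e^{-gx_*(t-t_0)}\to0 .
\end{align}
Together with Eqs.~(\ref{bins}) and (\ref{gentle}), this shows $\max_\rho\|K_t[\rho]-\rho_{ss}\|_1\to0$, and proves Prop.~\ref{P2}. \qed

\section{Lindbladians with a Hamiltonian}\label{sec:ham}

We now prove Prop.~\ref{P4}.

\smallskip
\paragraph*{Lower bound}
Put $\Gamma=M+iH$ and $h'=1+h$, so that $\|\Gamma\|\le h'$ and $\|e^{-\tau\Gamma}\|\le1$. Equation~(\ref{dyson}) holds with $A_a(\tau)=\sqrt2L_ae^{-\tau\Gamma}$, and with $e^{-(t-|\bt|)\Gamma}$ and its adjoint as the outer factors. Let $t=C^{-1}\log N$. We apply Lemma~\ref{Ldist} to the maps $\mathcal N_k$ with $k\le2t+t^{2/3}$.

Multiplying the recycling term by $\lambda\ge1$ makes the trace grow at rate at most $2(\lambda-1)$. Hence $\sum_k\lambda^k\tr\mathcal N_k[\rho]\le e^{2(\lambda-1)t}$. Taking $\lambda=1+t^{-1/2}$ shows that the omitted terms have total trace $\epsilon_0\to0$. Since $\sum_aA_aA_a^\dagger\le2m\,\id$, we have $\mathcal N_k[\id]\le(2mt)^k\id/k!$. So condition (ii) holds with $y_k=m^ke^{2t}$.

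For condition (i), use the orthonormal basis $e_{j,l}\propto\cos\pi l(\tau-j)$ of $\mathcal W$, where $j,l\ge0$ and $e_{j,l}$ is supported on $[j,j+1]$. Define
\begin{align}
\sigma=\frac1Z\sum_{j,l}\frac{e^{-j}}{1+(\pi l/h')^2}\kb{e_{j,l}},\qquad Z\le\frac{1+h'/2}{1-e^{-1}}\le\frac52h',
\end{align}
where $Z$ normalizes the trace. We have $\sum_a\int\|A_a(\tau)\psi\|^2d\tau\le\|\psi\|^2$ and $\partial_\tau A_a=-A_a\Gamma$. Parseval's identity on each unit interval, for $A_a\psi$ and for its derivative, gives
\begin{align}
\sum_a\big\|\sigma^{-1/2}e^{-\lfloor\tau\rfloor/2}A_a(\cdot)\psi\big\|^2\le Z\Big(\|\psi\|^2+\frac{\|\Gamma\psi\|^2}{h'^2}\Big)\le5h'\|\psi\|^2 .
\end{align}
For a unit vector $\psi$, the vector $\Psi=e^{-\sum_i\lfloor\tau_i\rfloor/2}A_\ba(\bt)\psi$ thus has $\|\Psi\|\le1$ and $\|(\sigma^{\otimes k})^{-1/2}\Psi\|^2\le(5h')^k$. Let $Q$ project onto the eigenvectors of $\sigma^{\otimes k}$ with eigenvalue at least $(5h')^{-k}e^{-2t}$. Its rank is at most $(5h')^ke^{2t}$, and $\|(\id-Q)\Psi\|\le e^{-t}$.

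Let $B_0$ multiply by $e^{\sum_i\lfloor\tau_i\rfloor/2}e^{-(t-|\bt|)\Gamma}$ on $\{|\bt|\le t\}$ and by zero elsewhere. Then $B_0\Psi$ purifies $\mathcal N_k[\psi]$, and $\|B_0\|\le e^{t/2}$. Obtain $B$ by keeping the first $\lceil t^2\rceil$ Taylor terms of the matrix exponential. For large $t$ we have $\|B-B_0\|\le e^{-t/2}$, so $\|B_0\Psi-BQ\Psi\|\le2e^{-t/2}$. Counting the Schmidt rank of $BQ\Psi$ as in Sec.~\ref{sec:proof1} gives condition (i), with
\begin{align}
r_k=\lceil t^2\rceil(5h'm)^ke^{2t},\qquad\epsilon_1=4e^{-t}.
\end{align}
For the retained values of $k$,
\begin{align}
\log(r_ky_k)\le\big[2\log(m^2h')+2\log5+4\big]t+o(t).
\end{align}
Since $2\log5+4<8$, we can take $\epsilon_2$ exponentially small in $t$. Hence $\dist(t)\to1$.

\smallskip
\paragraph*{Construction}
We show that every positive $C<2\log[m^2\max(1,h/2\pi)]$ is attained. This suffices, because $\max(1,h/2\pi)\ge(1+h)/(1+2\pi)$ and $2\log(1+2\pi)<4$. For $h\le2\pi$ it follows from Props.~\ref{P2} and \ref{P3}, with $H=0$.

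For $h>2\pi$ we encode the data in frequencies. A state with $M=1$ and energy $\xi$ has the waiting-time amplitude $\sqrt2e^{-(1+i\xi)\tau}$. Let $\bar\sigma$ be the average of these pure states over uniform $\xi\in[-h,h]$. Plancherel's theorem gives
\begin{align}
\langle f|\bar\sigma|f\rangle\le\frac{2\pi}{2h}\int_0^\infty2e^{-2\tau}|f(\tau)|^2d\tau\le\frac{2\pi}h\|f\|^2 .
\end{align}
If $R<\log(h/2\pi)$, then $\tr\Pi\bar\sigma^{\otimes n}\to0$ uniformly over projectors $\Pi$ of rank at most $\lceil e^{nR}\rceil$. This is the only property of the wave packets used in the proof of Lemma~\ref{Lcode}. We obtain data codes of rate $R$ whose letters are frequencies, each with mean waiting time $1/2$.

Repeat Sec.~\ref{sec:upper} with $\nu=m^2$, and with $\log(h/2\pi)$ and $1/2$ in place of $S(\sigma_\mu)$ and $w_\mu$. Take the seed code and $x_*$ from $\mu=\frac12(\delta_1+\delta_{1/2})$. At the $i$th data site put $M=\id$, and let $H$ act on $|c\rangle$ as the $i$th letter of $c$. Elsewhere put $H=0$. The data sites again apply the channel (\ref{schur}).

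The Hamiltonian preserves the sites and commutes with $M$. So $M^{-1}$ remains stationary on layer $0$, and $(X,-i[H,X])=0$ in the proof of Lemma~\ref{Lgap}. The eigenvalues from the other blocks keep their real parts. The only further change is that the constant $4$ in Eq.~(\ref{bins}) becomes $4+2h$. This attains every positive $C<2\log(m^2h/2\pi)$. \qed

\section{Conclusion}

We have determined, to leading order, the shortest mixing time of a normalized dissipator with a fixed number of jump operators. The labels of the jumps and their times both contribute to the optimal rate. The times alone are enough to make a simple dissipator gapped and rapidly mixing.

Our examples use random unitaries on the whole data register. They are not local, and we do not claim that they can be implemented efficiently. It would be interesting to know how much of the optimal rate survives under either restriction. The exact value of $C(1)$ and the exact optimal rate in the presence of a Hamiltonian also remain open.

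\appendix

\section{Laguerre Expansion and Proof of Proposition \ref{P3}}\label{app:cap}

For $\beta>0$, the functions $e_j(\tau)=\sqrt{2\beta}\,e^{-\beta\tau}{\rm L}_j(2\beta\tau)$ form an orthonormal basis of $\mathcal W$, where ${\rm L}_j$ is the $j$th Laguerre polynomial. Their generating function gives
\begin{align}
\phi_x=\sqrt{1-\zeta^2}\sum_{j\ge0}\zeta^je_j,\qquad\zeta=\frac{x-\beta}{x+\beta}.\label{lag}
\end{align}
For $0<u<1$ let $\omega_u=(1-u)\sum_ju^j\kb{e_j}$. Then
\begin{align}
-\langle\phi_x|\log\omega_u|\phi_x\rangle=\log\frac1{1-u}+\frac{(x-\beta)^2}{4\beta x}\log\frac1u .
\end{align}
Positivity of relative entropy gives $S(\sigma_\mu)\le-\tr\sigma_\mu\log\omega_u<\infty$. Therefore
\begin{align}
C(\nu)\le\max_{0\le x\le1}\Big[2x\log\frac\nu{1-u}+\frac{(x-\beta)^2}{2\beta}\log\frac1u\Big].
\end{align}
The bracket is convex in $x$, so only the endpoints matter. For $\nu>1$, the choice $\beta=1$, $u=\nu^{-4}$ gives the stated upper bound. For $\nu=1$, the choice $\beta=0.7$, $u=0.2$ gives endpoint values $0.563\ldots$ and $0.549\ldots$

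For the lower bounds take $\mu=(1-p)\delta_1+p\,\delta_{1/5}$, so that $w_\mu=\frac12+2p$. Since $\langle\phi_1|\phi_{1/5}\rangle^2=5/9$, the two nonzero eigenvalues of $\sigma_\mu$ have product $\frac49p(1-p)$. As $p\to0$, the entropy $S(\sigma_\mu)\sim\frac49p\log(1/p)$ outweighs the linear increase of $w_\mu$. Thus $C(\nu)>2\log\nu$. At $p=1/4$ we have $w_\mu=1$, eigenvalues $\frac12(1\pm\sqrt{2/3})$, and $S(\sigma_\mu)=0.3065\ldots$ \qed

\section{Proof of Lemma \ref{Lref}}\label{app:ref}

Take $\beta=1$ in Eq.~(\ref{lag}), and define the density operator $\omega=\sum_j\kb{e_j}/[(j+1)(j+2)]$. The map $y\mapsto\omega^{-1/2}\phi_y$ is norm continuous on $(0,\infty)$, and
\begin{align}
\|\omega^{-1/2}\phi_y\|^2=\frac{2}{(1-\zeta^2)^2}=\frac{(1+y)^4}{8y^2}.\label{om}
\end{align}
Choose $\delta\in(0,1)$ with $-\log(1-\delta)<(C_1-C(\nu))/2$. Then choose $x_0\in(0,1)$ with
\begin{align}
\log\nu+\log\frac2{\delta y^2}\le\frac{C_1}{2y}\qquad\text{for }0<y\le x_0.\label{small}
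\end{align}
Let $\Sigma$ be the convex set of density operators $\sigma\ge\delta\omega$. For $\sigma\in\Sigma$ and $0<\theta\le1$, define
\begin{align}
\varphi_{\sigma,\theta}(y)=\frac1\theta\log\langle\phi_y|\sigma^{-\theta}|\phi_y\rangle,\qquad\varphi_{\sigma,0}(y)=-\langle\phi_y|\log\sigma|\phi_y\rangle .
\end{align}
As quadratic forms, both $\sigma^{-\theta}$ and $-\log\sigma$ lie between $0$ and $\sigma^{-1}\le\delta^{-1}\omega^{-1}$. So these functions are finite and continuous in $y$. By monotonicity of power means, $\varphi_{\sigma,\theta}$ decreases to $\varphi_{\sigma,0}$ as $\theta\downarrow0$.

For probability measures $\mu$ on $[x_0,1]$, put
\begin{align}
f(\mu,\sigma)=\int\Big[\varphi_{\sigma,0}(y)+\log\nu-\frac{C_1}{2y}\Big]d\mu(y).
\end{align}
This is affine and weakly continuous in $\mu$. The formula $-\log\sigma=\int_0^\infty[(\sigma+u)^{-1}-(1+u)^{-1}]\,du$ shows that $-\log\sigma$ is convex and decreasing in $\sigma$. For $\sigma=(1-\delta)\sigma_\mu+\delta\omega$ it follows that $-\tr\sigma_\mu\log\sigma\le S(\sigma_\mu)-\log(1-\delta)$. Since $w_\mu\ge1/2$, every $\mu$ satisfies
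\begin{align}
\inf_{\sigma\in\Sigma}f(\mu,\sigma)\le-\log(1-\delta)-\tfrac12\big(C_1-C(\nu)\big)<0 .
\end{align}
Ky Fan's minimax theorem \cite{Fan} states that $\max_\mu\inf_\sigma f=\inf_\sigma\max_\mu f$ when a real function $f$ is continuous and concave in $\mu$ on a compact convex set, and convex in $\sigma$ on a convex set. Hence a single $\sigma\in\Sigma$ has $f(\mu,\sigma)<0$ for all $\mu$. Taking point masses gives
\begin{align}
\varphi_{\sigma,0}(y)+\log\nu<\frac{C_1}{2y}
\end{align}
on $[x_0,1]$, and by continuity on $[x_0,x_1]$ for some $x_1>1$.

By Dini's theorem, the same inequality holds on $[x_0,x_1]$ for $\varphi_{\sigma,\theta}$ when $\theta$ is small. For $y\le x_0$, Eq.~(\ref{om}) gives $\varphi_{\sigma,\theta}(y)\le\varphi_{\sigma,1}(y)\le\log(2/\delta y^2)$. With Eq.~(\ref{small}), we conclude that
\begin{align}
\|\sigma^{-\theta/2}\phi_y\|^2\le\nu^{-\theta}e^{s/2y}\qquad\text{for }0<y\le x_1,\quad s=\theta C_1 .
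\end{align}
Take $\theta$ so small that also $1+s/2\le x_1$. For $x\in[0,1]$ and $y=x+s/2$, we have $e^{-s\tau/2}\phi_x=\sqrt{x/y}\,\phi_y$ and $x/y=1-s/2y\le e^{-s/2y}$. The lemma follows. \qed

\section{Proofs of Lemmas \ref{Lcode} and \ref{Lunit}}\label{app:tools}

\begin{proof}[Proof of Lemma \ref{Lcode}]
Fix $R<R'<S(\sigma_\mu)$ and put $q=\lceil e^{nR}\rceil$. By the law of large numbers, the eigenvalues of $\sigma_\mu^{\otimes n}$ exceeding $e^{-nR'}$ have total weight $o(1)$. Hence
\begin{align}
\tr\Pi\sigma_\mu^{\otimes n}\le qe^{-nR'}+o(1)=o(1),
\end{align}
uniformly over projectors $\Pi$ of rank at most $q$.

Choose the words one at a time. Let $\Pi$ project onto the span of the vectors $\phi_c$ already chosen. For a random word $c$ with law $\mu^{\otimes n}$, the mean of $\|\Pi\phi_c\|^2$ is $\tr\Pi\sigma_\mu^{\otimes n}$, and the bound on $\sum_i1/(2x_i)$ holds with probability $1-o(1)$. So for large $n$ some word obeys that bound and has $\|\Pi\phi_c\|\le\eta/2$. Let $\hat\phi_c$ be $(\id-\Pi)\phi_c$ divided by its norm. This is the Gram-Schmidt procedure, and $\|\phi_c-\hat\phi_c\|\le2\|\Pi\phi_c\|\le\eta$.
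\end{proof}

\begin{proof}[Proof of Lemma \ref{Lunit}]
We use two further properties of $\Lambda$. It is at most $\sqrt{r\tr\rho^2}$, and it changes by at most $\frac12\|\rho-\rho'\|_1$ between two states.

Fix an integer $1\le u\le D$ and an isometry $Y:\CC^u\to\CC^D$. Put $\rho=YY^\dagger/u$ and $r_u=2\alpha\min(D',qpu)$. For independent Haar unitaries, define
\begin{align}
f_Y(U_1,\dots,U_d)=\frac1d\sum_z\Lambda\big(\mathcal R[U_z\rho U_z^\dagger];r_u\big).
\end{align}
In both versions of $\mathcal R$ we have $\mathcal R[\id/D]=\id/D'$ and $\sum_{i,j}\|\mathcal R[|i\rangle\langle j|]\|_2^2=D^2/(qp)$. Conjugation acts irreducibly on the traceless matrices. Schur's lemma, applied to $\rho-\id/D$, therefore gives
\begin{align}
\big\langle\|\mathcal R[U\rho U^\dagger]\|_2^2\big\rangle\le\frac1{D'}+\frac{D^2}{qp\,(D^2-1)}\,\frac1u\le\frac1{D'}+\frac2{qpu}.
\end{align}
Thus $\langle f_Y\rangle\le\sqrt{6\alpha}=\eta/4$.

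Since $\|U\rho U^\dagger-U'\rho U'^\dagger\|_1\le2\|U-U'\|_2/\sqrt u$, the function $f_Y$ has Lipschitz constant at most $(du)^{-1/2}$ in the metric $(\sum_z\|U_z-U_z'\|_2^2)^{1/2}$. By Corollary 17 of Ref.~\cite{Meckes}, a $\lambda$-Lipschitz function of independent Haar unitaries of size $D$ exceeds its mean by $\epsilon$ with probability at most $e^{-D\epsilon^2/12\lambda^2}$. Hence
\begin{align}
\Pr\big(f_Y\ge\eta/2\big)\le e^{-Dud\eta^2/192}.
\end{align}

The isometries $Y$ lie in the unit ball of a real normed space of dimension $2Du$. They therefore contain an $\eta/2$-net, in operator norm, with at most $(5/\eta)^{2Du}$ elements. Also $|f_Y-f_{Y'}|\le\|Y-Y'\|$. By the choice of $d$, the probability that $f_Y\ge\eta/2$ at some point of some net is at most $\sum_{u\ge1}e^{-Du}<1$. So there are unitaries with $f_Y\le\eta$ for all $u$ and all $Y$.

Finally, let $\rho$ be any state, and put $u=\lfloor1/\|\rho\|\rfloor\ge1/(2\|\rho\|)$. The extreme points of the set of states bounded by $\id/u$ are the states $YY^\dagger/u$, so $\rho$ is a convex combination of them. The assumption on $r$ implies $r\le r_u$, and convexity of $\Lambda$ finishes the proof.
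\end{proof}

\end{document}
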